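\documentclass[reqno,a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\GS}{\mathrm{GS}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE An asymptotic isoperimetric inequality for Gaussian fields with isotropic increments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
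\end{center}
\vskip0.5cm
\noindent\textbf{AMS Subject Classification:} Primary: 60G15, 60K35; Secondary: 82B44, 52A40, 94A17.

\begin{center}\textbf{Abstract}\end{center}

\noindent Consider a particle in a Gaussian potential on $\R^N$ with isotropic increments, whose correlator is continuous and admissible in every dimension. We prove that, in the limit $N\to\infty$ and at every temperature, a ball of radius $\sqrt{rN}$ has the smallest quenched log-partition function among all state spaces of its volume. The Fyodorov--Sommers value is therefore a sharp lower bound for every geometry. State spaces of diameter $O(\sqrt N)$ that attain it are covered, up to a vanishing fraction of their volume, by $e^{o(N)}$ balls of asymptotically the same radius. For H\"older correlators, both statements also hold for the expected maximum. This gives an asymptotic Urysohn inequality for non-linear fields, with an explicit sharp constant for fractional Brownian fields.

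\section{Introduction}

A single particle in a high-dimensional Gaussian potential with isotropic increments is among the simplest systems with broken replica symmetry. Fyodorov and Sommers \cite{FS} and Fyodorov and Bouchaud \cite{FB} computed its free energy by the replica method for rotationally invariant confinements. Klimovsky \cite{Kl} began the rigorous study of the model with an arbitrary correlator. He proved a Parisi-type upper bound on the log-partition function for product state spaces, and announced exact formulas for two geometries: products and Euclidean balls. For smooth covariances, Parisi-type formulas are known on spheres \cite{Tal,Chen}, on products \cite{Pvec} and under quadratic confinement \cite{BAK}.

Since the increments are invariant under rigid motions, the expected log-partition function is a geometric functional of the state space. We ask how small it can be when only the \emph{volume} of the state space is given. The answer is that the value for the ball is asymptotically a lower bound for all state spaces, with no assumption of symmetry, convexity or boundedness. For state spaces of diameter $O(\sqrt N)$, we also describe the cases of equality.

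For the maximum of a linear field, the extremality of the ball is Urysohn's inequality. For non-linear fields, the closest earlier bound known to us is Sudakov's minoration, which loses a constant factor (see \cite{AGM} for both). For example, it shows that the expected maximum of L\'evy's Brownian motion over a set with the volume of the unit ball is at least $(e^{-1/2}-o(1))\sqrt N\approx0.61\sqrt N$. We find that the sharp constant is $(27/2)^{1/4}\approx1.92$.

The proof has two parts. The first replaces the field by a linear field indexed by a Ruelle cascade. It uses Guerra's interpolation \cite{Gu}, Mourrat's enriched free energy \cite{Mo}, and Panchenko's ultrametricity and synchronisation \cite{Pultra,Psync}. It also needs concavity in the covariance, which Chen, Ho and Issa \cite[Proposition~5.5]{CHI} established for systems with a transitive symmetry group. We prove the variant that we need, in which symmetry is replaced by a prescribed marginal, as in Fernique's functional \cite{Fe}. The second part contains the geometry: we show that the entropy power inequality \cite{St} bounds the cascade functional below by exactly its value for the ball. For this we insert Eldan's stochastic localisation \cite{El} into the control representation of the Parisi equation \cite{BK,AC}; see also the martingale formulation in \cite{Mo2}.

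Section~\ref{sec:main} contains the statements. The two parts of the argument occupy Sections~\ref{sec:casc} and~\ref{sec:ball}, and are combined in Section~\ref{sec:proofs}. Section~\ref{sec:outlook} lists what remains open. The concavity theorem is proved in the Appendix.

\section{Setup and main results}\label{sec:main}

A \emph{correlator} is a function $D\not\equiv0$ on $\R_+$ of the form
\begin{equation}\label{eq:D}
D(s)=As+\int_{(0;\infty)}(1-e^{-ts})\,\Pi(\dd t),\qquad A\ge0,\quad\int\min\{1,t\}\,\Pi(\dd t)<\infty .
\end{equation}
It is concave and strictly increasing, and $D'(0)=\infty$ is allowed. Let $X_N$ be a measurable centred Gaussian field on $\R^N$ with $X_N(0)=0$ and
\[
\E\big[(X_N(u)-X_N(v))^2\big]=D(|u-v|^2/N).
\]
The functions \eqref{eq:D} are exactly the non-zero continuous ones for which such a field exists in every dimension, see \cite[Theorem~A.1]{Kl}. For $\beta>0$ and a non-zero finite measure $\mu$ on $\R^N$, set
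\[
p_N(\beta,\mu):=\frac1N\,\E\log\int\exp\big(\beta\sqrt N X_N(u)\big)\,\mu(\dd u)\in(-\infty;+\infty].
\]
This quantity is monotone in $\mu$, invariant under rigid motions, and non-negative for probability measures. Write $B_N(r):=\{u:|u|^2\le rN\}$, so that $\vol B_N(r)=(2\pi er)^{N/2}e^{o(N)}$.

\textbf{Assumptions.} Fix $r>0$. We consider probability measures $\mu_N$ with densities $f_N$ such that
\begin{equation}\label{eq:V}
\|f_N\|_\infty\le e^{o(N)}/\vol B_N(r).
\end{equation}
The main example is the uniform distribution on an arbitrary Borel set of volume $\vol B_N(r)$.

\textbf{Parisi-type functional.} An \emph{order parameter} is a vector $a=(a_0,\dots,a_n)$ with $n\ge1$ and $0<a_0\le\dots\le a_n$. Put $a_{-1}:=0$, $x_k:=k/(n+1)$, and $x(\sigma):=x_k$ for $\sigma\in[a_{k-1};a_k)$. Given $\lambda_0>0$, let $\lambda(\sigma):=\lambda_0+\int_0^\sigma x$. Define
\begin{align}
\psi(r,a)&:=\min_{\lambda_0>0}\frac12\Big[\lambda_0r-1-\log\big(r\lambda(a_n)\big)+\int_0^{a_n}\frac{\dd\sigma}{\lambda(\sigma)}\Big],\label{eq:psi}\\
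\mathcal E(\beta,a)&:=\frac1{4(n+1)}\sum_{k=0}^n\sup_{s\ge0}\big(\beta^2D(s)-a_ks\big)\in[0;+\infty],\label{eq:E}\\
\FS(\beta,r)&:=\inf_{n,a}\big(\psi(r,a)+\mathcal E(\beta,a)\big).\notag
\end{align}
The minimum in \eqref{eq:psi} is attained, since the bracket diverges at both ends. The number $\FS(\beta,r)$ is the Fyodorov--Sommers value, written in the Parisi form used for spherical models in \cite{Tal}.

\textbf{Main results.} Unless stated otherwise, $D$ is any correlator \eqref{eq:D} and $\beta>0$ is arbitrary.

\begin{theorem}[Isoperimetric lower bound]\label{thm:main}
If the probability measures $\mu_N$ satisfy \eqref{eq:V}, then
\[
\liminf_{N\to\infty}p_N(\beta,\mu_N)\ge\FS(\beta,r).
\]
If $\mu_N$ is uniform on $B_N(r)$, then $p_N(\beta,\mu_N)\to\FS(\beta,r)$.
\end{theorem}

The same comparison holds for confining potentials. Let $f^*$ denote the symmetric decreasing rearrangement of $f$.

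\begin{corollary}[Rearrangement]\label{cor:rearr}
Fix $d<\infty$. Uniformly over all probability densities $f$ on $\R^N$ with $\vol\{f>0\}\le\vol B_N(d)$,
\[
p_N(\beta,f\,\dd u)\ge p_N(\beta,f^*\dd u)-o(1).
\]
\end{corollary}

Call $(U_N)$ an \emph{$r$-cover} if $U_N$ is a union of $e^{o(N)}$ translates of $B_N(r_N)$, where $r_N\to r$.

\begin{theorem}[Cases of equality]\label{thm:eq}
Let $\mu_N$ satisfy \eqref{eq:V} and be supported in $B_N(d)$, for a fixed $d<\infty$.
\begin{enumerate}
\item[(a)] If $p_N(\beta,\mu_N)\to\FS(\beta,r)$ for some $\beta>0$, then $\mu_N(U_N)\to1$ for some $r$-cover.
\item[(b)] If $\mu_N(U_N)=1$ for some $r$-cover, then $p_N(\beta,\mu_N)\to\FS(\beta,r)$ for all $\beta>0$.
\end{enumerate}
\end{theorem}

In particular, the two geometries of \cite{Kl} are strictly ordered.

\begin{corollary}[Product state spaces]\label{cor:prod}
Let $\mu$ be a probability measure on $\R$ with bounded support and finite differential entropy $\frac12\log(2\pi er)$. Then $\liminf_Np_N(\beta,\mu^{\otimes N})>\FS(\beta,r)$.
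\end{corollary}

Suppose now that $D(s)=O(s^H)$ as $s\downarrow0$, for some $H>0$. Then $X_N$ has a continuous version. For compact $K$, put $M_N(K):=N^{-1/2}\,\E\max_KX_N$.

\begin{theorem}[Urysohn-type inequality]\label{thm:max}
Assume $D(s)=O(s^H)$ as $s\downarrow0$, for some $H>0$. Then
\[
\GS(r):=\lim_{N\to\infty}M_N(B_N(r))=\lim_{\beta\to\infty}\FS(\beta,r)/\beta
\]
exists and is finite. Any compact sets $K_N$ with $\vol K_N\ge\vol B_N(r)$ satisfy $\liminf_NM_N(K_N)\ge\GS(r)$. If, in addition, $K_N\subset B_N(d)$ for a fixed $d$ and $M_N(K_N)\to\GS(r)$, then $\vol(K_N\setminus U_N)=o(\vol K_N)$ for some $r$-cover.
\end{theorem}

\begin{corollary}[Fractional Brownian fields]\label{cor:fbm}
Let $0<H<1$, and let $X^H$ be the centred Gaussian field on $\R^N$ with $X^H(0)=0$ and $\E[(X^H(u)-X^H(v))^2]=|u-v|^{2H}$. Let $\mathrm{vrad}(K)$ be the radius of the ball with the same volume as $K$. Then
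\begin{equation}\label{eq:cH}
\lim_{N\to\infty}\ \inf_K\frac{\E\max_KX^H}{\sqrt N\,\mathrm{vrad}(K)^H}
=2^{(H-1)/2}\,\frac{2-H}{\sqrt{H(1-H)}}\Big(\frac{1-H}{2-H}\Big)^{H/2},
\end{equation}
where the infimum is over compact sets of positive volume.
\end{corollary}

\textbf{Heuristics.} To second order in $\beta$, the quantity $p_N(\beta,\mu)$ equals $\frac{\beta^2}4\iint D(|u-v|^2/N)\,\mu(\dd u)\mu(\dd v)$. By Riesz's rearrangement inequality, this is smallest for the ball. At low temperature, the Gibbs measure probes the state space at a whole hierarchy of scales. We describe these scales by observing a sample $U\sim\mu$ through Gaussian noise. The entropy power inequality says that, at every noise level, the observation carries at least as much information as it does for the ball. The cascade functional turns out to dominate a combination of these informations with \emph{non-negative} coefficients, and the combination is exact for the ball. The sign comes from the monotonicity of $x$.

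\section{Comparison with cascades}\label{sec:casc}

For an order parameter $a$, put $\kappa:=\int_0^{a_n}x$. For a probability measure $\nu$ with bounded support, let $\Phi$ solve
\begin{equation}\label{eq:pde}
\partial_\sigma\Phi+\tfrac12\Delta\Phi+\tfrac12x(\sigma)|\nabla\Phi|^2=0,\qquad
\Phi(a_n,z)=\log\int e^{z\cdot u-\kappa|u|^2/2}\,\nu(\dd u)
\end{equation}
on $[0;a_n]\times\R^N$, through the Cole--Hopf transformation on each interval where $x$ is constant. Set $\Psi_N(\nu,a):=\Phi(0,0)/N$. This section proves the following reduction. Here and below, sequences may be indexed by any infinite set of dimensions.

\begin{proposition}[Lower bound by a cascade]\label{prop:casc}
Let $\mu_N$ be probability measures on $B_N(d)$, and let $\eta>0$. There exist an order parameter $a$ with $a_0\ge\beta^2D'(4d)/2$ and, along a subsequence, Borel sets $A_N$ with $\mu_N(A_N)=e^{-o(N)}$, such that
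\[
p_N(\beta,\mu_N)\ge\Psi_N\big(\mu_N(\,\cdot\mid A_N),a\big)+\mathcal E(\beta,a)-\eta .
\]
\end{proposition}

\subsection{Auxiliary structures}

We write $\langle\cdot\rangle$ for the average over independent samples from a Gibbs measure. Let $Y_t$ be a centred Gaussian field on a finite measure space $(\Omega,\mu)$ whose covariance $C_t$ is bounded and affine in $t$. The Gaussian interpolation formula reads
\begin{equation}\label{eq:int}
\frac{\dd}{\dd t}\,\E\log\int e^{Y_t}\dd\mu=\frac12\,\E\big\langle\dot C_t(\omega,\omega)-\dot C_t(\omega,\omega')\big\rangle .
\end{equation}
In particular, for correlators $D_1,D_2$ and bounded maps $\varphi_1,\varphi_2:\Omega\to\R^N$, the image measures satisfy
\begin{equation}\label{eq:comp}
p_N^{D_1}(\beta,\varphi_1\mu)-p_N^{D_2}(\beta,\varphi_2\mu)\le\frac{\beta^2}4\sup_{\omega,\omega'}\Big[D_1\Big(\frac{|\varphi_1\omega-\varphi_1\omega'|^2}N\Big)-D_2\Big(\frac{|\varphi_2\omega-\varphi_2\omega'|^2}N\Big)\Big].
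\end{equation}

Let $(w_\alpha)_{\alpha\in\N^n}$ be the normalised Ruelle probability cascade with parameters $x_1,\dots,x_n$. Write $[\alpha]_k:=(\alpha_1,\dots,\alpha_k)$, and let $\ell=\ell(\alpha,\alpha')$ be the largest $k\ge0$ with $[\alpha]_k=[\alpha']_k$. Given bounded covariances $C_0,\dots,C_n$ on the state space, attach an independent Gaussian field $g_{[\alpha]_k}$ with covariance $C_k$ to each vertex of depth $k$. Set
\[
Y(u,\alpha):=\sum_{k=0}^ng_{[\alpha]_k}(u),\qquad Z:=\sum_\alpha w_\alpha\int e^{Y(u,\alpha)}\nu(\dd u),\qquad\Lambda(\nu):=\E\log Z .
\]
With $g_0,\dots,g_n$ the fields along one branch, define
\[
T_n:=\log\int e^{g_0+\dots+g_n}\dd\nu,\qquad T_{k-1}:=x_k^{-1}\log\E_{g_k}e^{x_kT_k}.
\]
We use the averaging property of the cascade \cite[Section~2.3]{Pbook}: given $g_0$, the sum $Z$ formed with unnormalised weights has the law of $e^{T_0}$ times their total mass, and the logarithm of that mass is integrable. Hence
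\begin{equation}\label{eq:rpc}
\Lambda(\nu)=\E T_0,\qquad\E|\log Z-T_0|\le\mathrm{const}(n).
\end{equation}
If $C_0(u,u)\le V$, then $T_0-\E T_0$ is sub-Gaussian with variance proxy $V$, because $T_0$ is $1$-Lipschitz in $g_0$ for the supremum norm. Adding a constant $c$ to $C_k$ adds $x_kc/2$ to $\E T_0$. Comparing this with \eqref{eq:int} gives
\begin{equation}\label{eq:level}
\E\langle\I\{\ell\ge k\}\rangle=1-x_k,
\end{equation}
so $\ell$ is uniform on $\{0,\dots,n\}$.

\begin{lemma}[Unions]\label{lem:union}
If $C_0(u,u)\le V$, then
$\Lambda(\nu_1+\dots+\nu_J)\le\max_j\Lambda(\nu_j)+(n+1)\log J+\sqrt{2V\log J}$.
\end{lemma}

\begin{proof}
Subadditivity in $\nu$ is preserved by expectations and by powers with exponent at most one. By downward induction, $e^{x_{k+1}T_k}$ is subadditive. Thus $T_0(\sum_j\nu_j)\le\max_jT_0(\nu_j)+x_1^{-1}\log J$. Now apply the sub-Gaussian maximal inequality.
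\end{proof}

Taking $n=1$ and $C_1=0$, we may apply this lemma to $Np_N$.

\begin{lemma}[Concavity with a prescribed marginal]\label{lem:conc}
Let $\nu$ have finite support $I$, and let $\pi$ be a probability vector on $I$ with positive entries. Then $\inf_{h\in\R^I}\{\Lambda(e^h\nu)-\pi\cdot h\}$ is attained and is concave in $(C_0,\dots,C_n)$.
\end{lemma}

\begin{proof}
After shifting $h$, we may take $\nu$ to be the counting measure. The function to be minimised is convex and invariant under adding constants to $h$. It is coercive modulo constants, as $\Lambda\ge\max h$. So the infimum is attained.

On the finite tree with branching numbers $L_1,\dots,L_n$, consider
\[
\Lambda'(h):=\E\max_{i,\alpha}\Big[h_i+Y(i,\alpha)+\sum_{k=1}^n\frac{\zeta_{[\alpha]_k}}{x_k}+\zeta_{\alpha,i}\Big],
\]
where the $\zeta$'s are i.i.d. First let each $\zeta$ be the affinely normalised maximum of $L$ standard Gaussians. Up to a constant, $\Lambda'(h)$ is then the expected maximum of a shifted Gaussian vector indexed by $(i,\alpha,j_1,\dots,j_{n+1})$, whose covariance is affine in $(C_0,\dots,C_n)$. Tree automorphisms and relabellings of the Gaussians inside each $\zeta$ preserve its law. They act transitively on the indices with a given $i$. Apply Theorem~\ref{thm:conc} with the marginal $\pi\otimes\text{uniform}$. By convexity and symmetry, the infimum there may be restricted to shifts that depend on $i$ only. Hence $\inf_h\{\Lambda'(h)-\pi\cdot h\}$ is concave.

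As $L\to\infty$, the variable $\zeta$ converges to a standard Gumbel variable in the $L^1$-Wasserstein distance. For Gumbel variables, $\max_j(y_j+\zeta_j)$ has the law of $\log\sum_je^{y_j}+\zeta$. Let $G_k$ be the maximum over the subtree of a vertex of depth $k$, omitting the $\zeta$'s on the path to that vertex. Conditionally on the fields along the path,
\[
G_n\overset{\rm law}=T_n+\zeta,\qquad G_{k-1}\overset{\rm law}=\frac1{x_k}\Big(\log\sum_{j\le L_k}e^{x_kG_k^{(j)}}+\zeta\Big),
\]
where the $G_k^{(j)}$ are conditionally i.i.d. Since $x_k<x_{k+1}$ and $\E e^{s\zeta}<\infty$ for $s<1$, the variables $e^{x_kG_k}$ are integrable. Let $L_1$, then $L_2$, and so on, tend to infinity. By the law of large numbers in $L^1$, the difference $\Lambda'(h)-\sum_kx_k^{-1}\log L_k$ converges to $\E T_0$ plus a constant that depends only on $n$. Pointwise convergence of convex functions to a coercive limit implies convergence of the infima. So concavity survives each of these limits.
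\end{proof}

\subsection{Localisation}

For the rest of this section we take $\beta=1$, which amounts to replacing $D$ by $\beta^2D$. Fix $n$. For $u,u'\in B_N(d)$, set
\[
R:=\frac{u\cdot u'}N,\qquad Q:=\frac{R+3d\ell}{d+3dn}\in[-1;1].
\]
Both $R$ and $\ell$ are continuous functions of $Q$ on its range. For $\theta=(t,b,c)$ with $t\ge0$, $b\in\R_+^{n+1}$ and $c\in[0;1]^\N$, let $Y$ have covariance
\begin{equation}\label{eq:cov}
N\Big[t\,\E X_N(u)X_N(u')+\sum_{k=0}^nb_kR\,\I\{\ell\ge k\}+\sum_{p\ge1}2^{-p}c_pQ^p\Big].
\end{equation}
This has the form $\sum_{k\le\ell}C_k(u,u')$ with covariances $C_k$ that are linear in $\theta$. Indeed, for $k\ge1$ the polynomial $(R+3dk)^p-(R+3d(k-1))^p$ in $R$ has non-negative coefficients. Put $F_N(\theta,\nu):=\Lambda(\nu)/N$.

Fix $\bar b<\infty$. The set $\Theta:=[0;2]\times[0;\bar b]^{n+1}\times[0;1]^\N$ is compact for the norm $|t|+\sum|b_k|+\sum2^{-p}|c_p|$. By \eqref{eq:int}, $F_N(\cdot,\nu)$ is Lipschitz for this norm, uniformly in $N$ and $\nu$. By Jensen's inequality, for some constant $C$ and all $\theta\in\Theta$,
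\begin{equation}\label{eq:jensen}
\log\nu(\R^N)\le NF_N(\theta,\nu)\le\log\nu(\R^N)+CN .
\end{equation}

In \cite{Kl}, the state space is localised to thin spherical layers. We also localise the optimal shifts from Lemma~\ref{lem:conc}.

\begin{lemma}[Localisation]\label{lem:loc}
Let $\mu_N$ be probability measures on $B_N(d)$. Along a subsequence, there are sets $A_N$ with $\mu_N(A_N)=e^{-o(N)}$ such that $|u|^2/N$ converges to a constant $\rho$ uniformly on $A_N$, and $F_N(\cdot,\mu_N(\cdot\mid A_N))$ converges uniformly on $\Theta$ to a concave function $F$.
\end{lemma}

\begin{proof}
Moving every point of $B_N(d)$ by at most $1$ within this ball changes \eqref{eq:cov} by $o(N)$, and hence $F_N$ by $o(1)$, uniformly in the measure. We may therefore assume that $\mu=\mu_N$ has finite support $I$. For non-empty $A\subset I$, let $\mu(h\mid A)$ be the conditional mean of $h$, and put
\[
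\Lambda_A(\theta,h):=NF_N(\theta,e^h\I_A\mu),\qquad W_A(\theta):=\min_h\{\Lambda_A(\theta,h)-\mu(h\mid A)\}\le\Lambda_A(\theta,0).
\]
By Lemma~\ref{lem:conc}, $W_A$ is concave.

Let $(\theta_j)$ be dense in $\Theta$, and let $m:=\lfloor\log N\rfloor$. For $j\le m$, let $h_j$ be a minimiser for $W_I(\theta_j)$, normalised by $\Lambda_I(\theta_j,h_j)=0$. By \eqref{eq:jensen}, $\mu(e^{h_j})\le1$ and $\mu(h_j)=-W_I(\theta_j)\ge-CN$. Hence $\mu(|h_j|)\le CN+2$, and the \emph{exceptional cell} $\{\max_j|h_j|>N^2\}$ has mass $O(m/N)$. Split the rest of $I$ into \emph{regular cells} according to the integer parts of $h_1,\dots,h_m$ and $|u|^2$. The total number $J$ of cells satisfies $\log J=O(\log^2N)$.

For a regular cell,
\[
0\ge\Lambda_A(\theta_j,h_j)\ge\Lambda_A(\theta_j,0)+\mu(h_j\mid A)-1 .
\]
For the exceptional cell, the same holds with $CN$ in place of $1$, by \eqref{eq:jensen} and Jensen's inequality. Averaging over the cells gives
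\[
\sum_A\mu(A)\Lambda_A(\theta_j,0)\le W_I(\theta_j)+O(m).
\]
Next, choose on each cell a minimiser for $W_A(\theta_j)$, normalised by $\Lambda_A=0$, and glue these into one function on $I$. By Lemma~\ref{lem:union},
\[
W_I(\theta_j)\le\sum_A\mu(A)W_A(\theta_j)+O(\sqrt N\log N).
\]
The non-negative numbers $\sum_{j\le m}(\Lambda_A(\theta_j,0)-W_A(\theta_j))$ therefore have average $O(\sqrt N\log^2N)$. The cells on which they exceed $N^{2/3}$ have total mass $o(1)$. The cells of mass below $1/(2J)$ have total mass at most $1/2$. Let $A_N$ be a regular cell of neither kind. The functions $W_A/N$ have the same Lipschitz bound as $F_N$, so the Arzel\`a--Ascoli theorem finishes the proof.
\end{proof}

\subsection{Interpolation}

\begin{proof}[Proof of Proposition~\ref{prop:casc}]
\emph{Regularisation.} Restricting $\Pi$ to $(0;M]$ lowers $D$ by at most $\Pi((M;\infty))$. This lowers $p_N$, by \eqref{eq:comp}, and lowers $\mathcal E$ by at most $\Pi((M;\infty))/4$. For large $M$, it retains at least half of $D'(4d)$. So it suffices to treat the case $D'(0)<\infty$ and to obtain $a_0\ge D'(4d)$.

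Choose $n$ with $dD'(0)/(n+1)<\eta/2$. Apply Lemma~\ref{lem:loc} with $\bar b:=D'(0)+2$, and write $\nu_N:=\mu_N(\cdot\mid A_N)$. The limit $F$ is concave in each coordinate. Like every $F_N$, it is also convex in the square root of each coordinate. Hence its partial derivatives exist at interior values of the coordinate, and they are the limits of those of $F_N$. Fix $c_p=\delta\in(0;1)$ for all $p$. Use the coordinates $a_k:=b_0+\dots+b_k$, and set
\[
f(t,a):=F(t,b,c)-\frac\rho2\sum_kx_kb_k .
\]
This function is concave and has partial derivatives, so it is $C^1$ in the interior of its domain.

\emph{Synchronisation.} Fix an interior point. Let $Y^{(p)}$ be the field with covariance $NQ^p$, which enters $Y$ with the coefficient $s=(2^{-p}\delta)^{1/2}$. By \eqref{eq:rpc} and the concentration of $T_0$, we have $N^{-1}\log Z\to F$ in probability at each $\theta$. As $F$ is differentiable in $s$, the exponential Chebyshev inequality shows that $Y^{(p)}/N\to\partial_sF$ in probability under $\E\langle\cdot\rangle$. Gaussian integration by parts gives $\E\langle(Y^{(p)})^2\rangle=O(N^2)$, so the convergence holds in $L^1$. The self-overlap $Q_{11}$ converges uniformly to a constant. Integrating by parts as in \cite{Pgg}, we get, for every bounded function $\chi$ of the overlaps of $m$ replicas,
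\[
m\,\E\langle\chi Q_{1,m+1}^p\rangle=\E\langle\chi\rangle\,\E\langle Q_{12}^p\rangle+\sum_{j=2}^m\E\langle\chi Q_{1j}^p\rangle+o(1).
\]
Take a limit in law of the overlap arrays. In this limit, $(Q_{ij})$ satisfies the Ghirlanda--Guerra identities, and so does its function $(R_{ij})$. By the Dovbysh--Sudakov representation and Panchenko's theorem \cite{Pultra,Pbook}, a bounded, weakly exchangeable, positive semi-definite array that satisfies these identities is ultrametric. Thus $Q_{23}\ge\min\{Q_{12},Q_{13}\}$ almost surely, and likewise for $R$. The same is trivially true for $\ell$.

We now follow \cite{Psync}. Suppose that, for some $k<k'$ and $q$, both $\{\ell=k,R>q\}$ and $\{\ell=k',R<q\}$ have positive probability. By the identities with $m=2$, with positive probability the first event occurs for the pair $(1,2)$ and the second for $(1,3)$. Ultrametricity forces $\ell_{23}=k$ and $R_{23}=R_{13}$. Then $Q_{23}<\min\{Q_{12},Q_{13}\}$, a contradiction.

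Let $S:=2(\rho-R)\in[0;4d]$, which is the limit of $|u-u'|^2/N$. We have shown that the conditional laws of $S$ given $\ell=0,\dots,n$ live on intervals with disjoint interiors, in decreasing order. Consequently, $s_k:=\E[S\mid\ell=k]$ is non-increasing in $k$, and $\E|S-s_\ell|\le4d/(n+1)$. By \eqref{eq:int} and \eqref{eq:level},
\[
\partial_tf=\tfrac14\E D(S),\qquad\partial_{b_k}f=\tfrac12\big(\rho-\E[R\,\I\{\ell\ge k\}]-\rho x_k\big)=\tfrac14\E[S\,\I\{\ell\ge k\}].
\]
It follows that
\begin{equation}\label{eq:hj}
\partial_{a_k}f=\frac{s_k}{4(n+1)},\qquad\partial_tf\ge\frac1{4(n+1)}\sum_kD(s_k)-\frac\eta2 .
\end{equation}
In particular, $s_k=s_k(t,a)$ is a continuous function that does not depend on the chosen limit.

\emph{Characteristics.} By Peano's theorem, solve $\dot a_k(\tau)=D'(s_k(1-\tau,a(\tau)))$, starting from $b_0=\dots=b_n=\delta$. Since $s_k$ is non-increasing in $k$, we have $0\le\dot b_k\le D'(0)$. So the solution stays in the interior for $\tau<1$ and extends continuously to $\tau=1$. The supremum in \eqref{eq:E} at the slope $D'(s_k)$ is attained at $s_k$. Thus \eqref{eq:hj} gives
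\[
-\frac{\dd}{\dd\tau}f(1-\tau,a(\tau))\ge\mathcal E(1,\dot a(\tau))-\frac\eta2 .
\]
The function $\mathcal E(1,\cdot)$ is convex and non-increasing in each coordinate. By Jensen's inequality,
\[
f(1,a(0))\ge f(0,a(1))+\mathcal E(1,a(1))-\eta/2 .
\]
Up to errors $O(\delta)+o(1)$, the left-hand side equals $p_N(1,\nu_N)$ and $f(0,a(1))$ equals $\Psi_N(\nu_N,a(1))$. For the latter, use \eqref{eq:rpc} and $\kappa=\sum_kx_kb_k$. Finally, $p_N(1,\mu_N)\ge p_N(1,\nu_N)-o(1)$ and $a_0(1)\ge D'(4d)$. It remains to take $\delta$ small.
\end{proof}

\section{Comparison with the ball}\label{sec:ball}

\subsection{Rotationally invariant measures}

We first record Guerra's bound \cite{Gu} in our notation.

\begin{lemma}[Upper bound]\label{lem:upper}
Uniformly over rotationally invariant probability measures $\mu$ on $B_N(r)$, we have $p_N(\beta,\mu)\le\FS(\beta,r)+o(1)$.
\end{lemma}

\begin{proof}
Again take $\beta=1$. Let $\nu_N$ be uniform on the layer $\{rN-1\le|u|^2\le rN\}$, and fix an order parameter $a$ with increments $b$. By \eqref{eq:int} and \eqref{eq:level}, with $S=|u-u'|^2/N$,
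\[
\frac{\dd}{\dd t}\Big[F_N\big((t,(1-t)b,0),\nu_N\big)-\frac{(1-t)r\kappa}2\Big]=\frac14\E\langle D(S)-a_\ell S\rangle+o(1)\le\mathcal E(1,a)+o(1).
\]
So $p_N(1,\nu_N)\le\Psi_N(\nu_N,a)+\mathcal E(1,a)+o(1)$. The density of $\nu_N$ is at most $(2\pi er)^{-N/2}e^{\lambda_0(rN-|u|^2)/2+o(N)}$. With this density in the terminal condition, the solution of \eqref{eq:pde} is
\[
\frac{|z|^2}{2\lambda(\sigma)}+\frac N2\Big[\lambda_0r-1-\log\big(r\lambda(a_n)\big)+\int_\sigma^{a_n}\frac1\lambda\Big]+o(N).
\]
By monotonicity, $\Psi_N(\nu_N,a)\le\psi(r,a)+o(1)$. This proves the claim for $\nu_N$.

Split a general $\mu$ into $O(N)$ layers according to the integer part of $|u|^2$. By \eqref{eq:comp}, replacing a normalised layer by a sphere changes $p_N$ by $o(1)$, and enlarging the sphere increases $p_N$. Lemma~\ref{lem:union} concludes the proof.
\end{proof}

\subsection{The entropy bound}

The next result is the core of the paper. Its first part is exact in every dimension.

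\begin{proposition}[Cascades and entropy]\label{prop:ent}
Let $\nu$ be a probability measure on $\R^N$ with bounded support and differential entropy at least $\frac N2\log(2\pi er)$. Then $\Psi_N(\nu,a)\ge\psi(r,a)$ for every order parameter $a$.

Suppose, moreover, that $\nu$ is supported in $B_N(d)$ and that, for some $\eps>0$,
\begin{equation}\label{eq:spread}
\sup_{z\in\R^N}\nu\big(z+B_N(r+\eps)\big)\le e^{-\eps N}.
\end{equation}
Then, for $N\ge N_0$,
\begin{equation}\label{eq:gap}
\Psi_N(\nu,a)\ge\psi(r,a)+c\sqrt{a_0}\,\min\Big\{1,\frac{\sqrt{a_0}}{1+\psi(r,a)}\Big\}^4 .
\end{equation}
The constants $c>0$ and $N_0$ depend only on $d$, $\eps$ and $r$, and are locally uniform in $r>0$.
\end{proposition}

\begin{proof}
\emph{The weight.} Let $\lambda_0$ be optimal in \eqref{eq:psi}. On $[0;a_n)$, define
\[
v(\sigma):=\frac1{\lambda(a_n)}+\int_\sigma^{a_n}\frac1{\lambda^2},\qquad y:=\lambda v,\qquad w:=2y-xy^2-1 .
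\]
Stationarity in $\lambda_0$ says that $v(0)=r$. We claim that $w$ is non-negative and non-increasing. Since $x=\lambda'$ is non-decreasing and at most one,
\[
x(\sigma)v(\sigma)\le\frac1{\lambda(a_n)}+\int_\sigma^{a_n}\frac{\lambda'}{\lambda^2}=\frac1{\lambda(\sigma)},
\]
that is, $xy\le1$. Hence $y'=(xy-1)/\lambda\le0$, and $y\ge y(a_n-)=1$. This gives $w=(y-1)+y(1-xy)\ge0$. Where $x$ is constant, $w'=-2(1-xy)^2/\lambda$. Where $x$ jumps up, $w$ jumps down. The claim follows.

\emph{The control.} Let $U\sim\nu$, and let $W^0$ be an independent Brownian motion in $\R^N$. Observe the process $\Xi_\sigma:=U\int_0^\sigma y^{-1}+W^0_\sigma$, with filtration $(\mathcal F_\sigma)$. Put $m_\sigma:=\E[U\mid\mathcal F_\sigma]$ and $e(\sigma):=\E|U-m_\sigma|^2$. Let $I(\sigma)$ be the mutual information between $U$ and $\mathcal F_\sigma$. The statistic $\int_0^\sigma y^{-1}\dd\Xi$ is sufficient. So the observation up to time $\sigma$ is equivalent to $\sqrt\tau\,U+G$, where $G$ is an independent standard Gaussian vector and
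\[
\tau=\tau(\sigma):=\int_0^\sigma y^{-2}=\frac1{v(\sigma)}-\frac1r .
\]
The identity $\dd I/\dd\tau=e/2$ of \cite{GSV} and the entropy power inequality \cite{St} give, respectively,
\begin{equation}\label{eq:epi}
I'=\frac e{2y^2},\qquad I\ge I_0:=\frac N2\log(1+r\tau)=\frac N2\log\frac rv .
\end{equation}

The innovation process $W_\sigma:=W^0_\sigma+\int_0^\sigma(U-m)/y$ is an $(\mathcal F_\sigma)$-Brownian motion. Let $V_\sigma:=W_\sigma+\int_0^\sigma xm$. By It\^o's formula and \eqref{eq:pde}, the drift of $\Phi(\sigma,V_\sigma)$ is $x\,m\cdot\nabla\Phi-\frac x2|\nabla\Phi|^2\le\frac x2|m|^2$. Moreover, $\nabla\Phi$ is bounded. Bound the terminal condition from below by the Gibbs variational principle, using the conditional law of $U$ given $\mathcal F_{a_n}$. We obtain
\[
\Phi(0,0)\ge\E[V_{a_n}\cdot U]-\frac\kappa2\E|U|^2-I(a_n)-\frac12\int_0^{a_n}x\,\E|m|^2 .
\]
Here $\E[V_{a_n}\cdot U]=\int_0^{a_n}(e/y+x\,\E|m|^2)$ and $\E|U|^2-\E|m|^2=e$. Therefore,
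\begin{equation}\label{eq:wI}
N\Psi_N(\nu,a)\ge\int_0^{a_n}e\Big(\frac1y-\frac x2-\frac1{2y^2}\Big)\dd\sigma=\int_0^{a_n}w\,\dd I .
\end{equation}

\emph{Comparison.} We have $I_0'=N/(2\lambda^2v)$ and, integrating by parts, $\int_0^{a_n}xv=1-\lambda_0r+\int_0^{a_n}\lambda^{-1}$. Hence
\[
\int_0^{a_n}w\,\dd I_0=\frac N2\int_0^{a_n}\Big(\frac2\lambda-xv+\frac{v'}v\Big)\dd\sigma=N\psi(r,a).
\]
Subtract this from \eqref{eq:wI} and integrate by parts. The function $I-I_0$ is non-negative and vanishes at zero. The function $w$ is non-negative and non-increasing, with $w'=-2/\lambda_0$ on $(0;a_0)$. Thus
\begin{equation}\label{eq:deficit}
N\big(\Psi_N(\nu,a)-\psi(r,a)\big)\ge\frac2{\lambda_0}\int_0^{a_0}(I-I_0)\,\dd\sigma\ge0 .
\end{equation}

\emph{The gap.} Assume \eqref{eq:spread}. The event $\{|U-m_\sigma|^2\le(r+\eps)N\}$ would have probability at most $e^{-\eps N}$ if $U$ and $m_\sigma$ were independent. By the data processing inequality and $e\le dN$,
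\[
\eps N\,\P\{|U-m_\sigma|^2\le(r+\eps)N\}\le I(\sigma)+\log2\le dN\tau/2+\log2 .
\]
For $\sigma\le a_0$, put $q:=\sigma/\lambda_0^2$. Then $v=r-q$ and $\tau=q/(r(r-q))$. So there is $q_*=q_*(r,d,\eps)>0$ such that, for $N\ge N_0$,
\[
e(\sigma)\ge(r+\eps/2)N\qquad\text{whenever }q\le q_1:=\min\{q_*,a_0/\lambda_0^2\}.
\]
In this range, $I-I_0\ge\eps N\tau/4\ge\eps Nq/(4r^2)$. By \eqref{eq:deficit}, $\Psi_N-\psi\ge\eps\lambda_0q_1^2/(4r^2)$.

It remains to bound $\lambda_0$. From $v(a_0)>0$ we get $\lambda_0\ge\sqrt{a_0/r}$. Since $\log(\lambda(a_n)/\lambda_0)\le\int_0^{a_n}\lambda^{-1}$, we also have
\[
2\psi\ge\lambda_0r-1-\log(\lambda_0r)\ge\max\{0,\lambda_0r/2-1\}.
\]
So $\psi\ge0$ and $\lambda_0\le4(1+\psi)/r$, and \eqref{eq:gap} follows.
\end{proof}

\subsection{Folding}

To treat state spaces of arbitrary diameter, we fold them into a cube. The averaging is in the spirit of the Minkowski--Hlawka theorem.

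\begin{lemma}[Folding with little overlap]\label{lem:fold}
Let $\delta>0$ and $L:=(\pi r/\delta^3)^{1/2}$. For every probability density $f\le1/\vol B_N(r)$, there is a $1$-Lipschitz map $\varphi:\R^N\to[0;L]^N$ such that the image of $f\,\dd u$ has a density $\tilde f$ with
\[
\int\tilde f^2\le6e^{2\delta N}/\vol B_N(r).
\]
\end{lemma}

\begin{proof}
Choose independently a uniform orthogonal matrix $O$, a uniform point $z\in[0;2L]^N$, and a number $\varrho$ such that $\varrho^N$ is uniform on $[1;2]$. Put $y:=\varrho^{-1}Ou+z$ and $\varphi(u)_i:=\mathrm{dist}(y_i,2L\Z)$. For almost every $u$,
\[
\tilde f(\varphi(u))=\varrho^N\sum_{\gamma\in\Gamma}f(u+\varrho O^{-1}\gamma),\qquad\Gamma:=\prod_{i=1}^N\big(2L\Z\cup(2L\Z-2y_i)\big).
\]
Fix $u$. The residues $2y_i$ modulo $2L$ are i.i.d., uniform, and independent of $(\varrho,O)$. Hence $\E\sum_\gamma e^{-t|\gamma|^2}\le(1+\sqrt{\pi/t}/L)^N$ for $t>0$. Taking $t=\delta/s$, we obtain, for $s\ge r$,
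\begin{equation}\label{eq:count}
\E\,\#(\Gamma\cap B_N(s))\le e^{\delta N}\big(1+\delta\sqrt{s/r}\big)^N\le e^{2\delta N}\,\frac{\vol B_N(s)}{\vol B_N(r)} .
\end{equation}
So the terms with $\gamma\in B_N(r)$ contribute at most $e^{2\delta N}/\vol B_N(r)$ to the expected sum.

For any other $\gamma$, the vector $\varrho O^{-1}\gamma$ is uniform on the annulus with radii $|\gamma|$ and $2^{1/N}|\gamma|$. At a point of squared norm $sN$, its density is at most $2\,\I\{s>r,\ \gamma\in B_N(s)\}/\vol B_N(s)$. By \eqref{eq:count}, the expected sum of these densities is everywhere at most $2e^{2\delta N}/\vol B_N(r)$. Since $\int f=1$, the same number bounds the contribution of these terms. Finally, $\varrho^N\le2$ and $\int\tilde f^2=\int\tilde f(\varphi(u))f(u)\,\dd u$. The asserted bound thus holds in expectation, and hence for some realisation.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

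\begin{proposition}[Bounded state spaces]\label{prop:bdd}
Let $\mu_N$ be probability measures on $B_N(d)$ whose densities satisfy $\int f_N^2\le e^{o(N)}/\vol B_N(r)$. Then $p:=\liminf_Np_N(\beta,\mu_N)\ge\FS(\beta,r)$. If the $\mu_N$ also satisfy \eqref{eq:spread}, then
\begin{equation}\label{eq:strict}
p\ge\FS(\beta,r)+c\beta\min\{1,\beta/(1+p)\}^4,\qquad c=c(D,r,d,\eps)>0 .
\end{equation}
\end{proposition}

\begin{proof}
Note that $0\le p\le\beta^2D(d)/2$. Pass to a subsequence along which $p_N\to p$, and apply Proposition~\ref{prop:casc} with $\eta\le1$. By Jensen's inequality, the entropy of $\nu_N:=\mu_N(\cdot\mid A_N)$ is at least
\[
2\log\mu_N(A_N)-\log\int f_N^2\ge\frac N2\log(2\pi er_N),
\]
for some $r_N\le r$ with $r_N\to r$. The function $\psi(\cdot,a)$ is continuous, because $\psi(r,a)+\frac12\log r$ is concave in $r$. Proposition~\ref{prop:ent} therefore gives
\[
p+\eta\ge\psi(r,a)+\mathcal E(\beta,a)\ge\FS(\beta,r).
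\]
In particular, $\psi(r,a)\le p+1$. If $\mu_N$ satisfies \eqref{eq:spread}, then eventually $\nu_N$ satisfies it with $(r_N,\eps/2)$ in place of $(r,\eps)$. We may then add the gap \eqref{eq:gap}, in which $a_0\ge\beta^2D'(4d)/2$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement about the ball follows from Proposition~\ref{prop:bdd} and Lemma~\ref{lem:upper}. Applying \eqref{eq:comp} to dilations of the ball, we see that $\FS(\beta,\cdot)$ is continuous on $\R_+$, with $\FS(\beta,0):=0$.

Let $\mu_N$ satisfy \eqref{eq:V}, and fix $\delta>0$. Condition $\mu_N$ on a bounded set of mass at least $1/2$. This raises $p_N$ by at most $N^{-1}\log2$. For large $N$, the new density is at most $1/\vol B_N(re^{-\delta})$. Fold it by Lemma~\ref{lem:fold}, which does not raise $p_N$, by \eqref{eq:comp}. The folded measures satisfy the hypothesis of Proposition~\ref{prop:bdd} with $d=L^2$ and with $re^{-5\delta}$ in place of $r$. Hence $\liminf_Np_N(\beta,\mu_N)\ge\FS(\beta,re^{-5\delta})$. Let $\delta\downarrow0$.
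\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rearr}]
Write $f=\int_0^\infty\I\{f>t\}\,\dd t$, and likewise for $f^*$. Define $r(t)\le d$ by $\vol\{f>t\}=\vol B_N(r(t))$. Group the levels $t$ according to the interval $(i\delta;(i+1)\delta]$ that contains $r(t)$. This gives $f=\sum_im_if_i$ and $f^*=\sum_im_i\tilde f_i$, with at most $d/\delta+1$ terms and probability densities $f_i,\tilde f_i$. Here $f_i\le1/\vol B_N(i\delta)$ for $i\ge1$, and $\tilde f_i$ is rotationally invariant on $B_N((i+1)\delta)$.

Theorem~\ref{thm:main} concerns arbitrary sequences, so its bound is uniform. Together with Lemmata~\ref{lem:union} and~\ref{lem:upper}, it yields
\begin{align*}
p_N(\beta,f\,\dd u)&\ge\max_i\big[N^{-1}\log m_i+\FS(\beta,i\delta)\big]-o(1),\\
p_N(\beta,f^*\dd u)&\le\max_i\big[N^{-1}\log m_i+\FS(\beta,(i+1)\delta)\big]+o(1).
\end{align*}
Let $\delta\downarrow0$, and use the continuity of $\FS(\beta,\cdot)$.
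\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
(a) Fix $\eps>0$. As long as the remaining mass is at least $\eps$ and some translate of $B_N(r+\eps)$ carries more than a fraction $e^{-\eps N}$ of it, remove that translate. This stops after at most $\eps^{-1}e^{\eps N}$ steps. Suppose that the remaining mass is at least $\eps$ for infinitely many $N$. The normalised remainders $\mu_N'$ then satisfy \eqref{eq:V} and \eqref{eq:spread}. But $p_N(\beta,\mu_N')\le p_N(\beta,\mu_N)+o(1)$, which contradicts \eqref{eq:strict}. Letting $\eps\downarrow0$ slowly with $N$ produces the $r$-cover.

(b) Discard the balls that miss $B_N(d)$. By \eqref{eq:V}, $\mu_N$ is at most $e^{o(N)}$ times the sum of the uniform distributions on the others. By translation invariance and \eqref{eq:comp}, these distributions have a common value $p_N=\FS(\beta,r)+o(1)$. Lemma~\ref{lem:union} gives the upper bound, and Theorem~\ref{thm:main} the lower bound.
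\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prod}]
By the law of large numbers, $\mu^{\otimes N}$ conditioned on a suitable set of mass at least $1/2$ satisfies \eqref{eq:V}. As $\mu$ is not Gaussian, its variance exceeds $r$. In \eqref{eq:spread}, it suffices to consider $z$ in the convex hull of the support. Hoeffding's inequality then gives \eqref{eq:spread} for small $\eps$. Apply \eqref{eq:strict}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By Dudley's entropy bound \cite{AGM}, $M_N(B_N(r))$ is bounded and
\[
\E\sup\big\{|X_N(u)-X_N(v)|:u,v\in B_N(r),\ |u-v|\le2\delta\sqrt{rN}\big\}\le\omega(\delta)\sqrt N,
\]
where $\omega$ does not depend on $N$ and $\omega(0+)=0$. Let $\mu_N$ be uniform on $B_N(r)$, and let $\delta\in(0;1)$. Integrating over the image of the ball under the homothety of ratio $\delta$ centred at a maximiser, we get
\[
\beta\big(M_N(B_N(r))-\omega(\delta)\big)+\log\delta\le p_N(\beta,\mu_N)\le\beta M_N(B_N(r)).
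\]
So the two limits defining $\GS(r)$ exist and agree. Every probability measure $\mu$ on $K_N$ satisfies $p_N(\beta,\mu)\le\beta M_N(K_N)$. The lower bound thus follows from Theorem~\ref{thm:main} as $\beta\to\infty$.

For the last claim, apply the procedure from the proof of Theorem~\ref{thm:eq}(a) to the uniform distribution on $K_N$. Remainders of mass at least $\eps$ would have $p\le\beta\,\GS(r)$ for every $\beta$. By \eqref{eq:strict}, we would get $\GS(r)\ge\FS(\beta,r)/\beta+c(1+\GS(r))^{-4}$ for all $\beta\ge1$. This fails for large $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fbm}]
By self-similarity and Theorem~\ref{thm:max}, the limit equals $\GS(1)$ for $D(s)=s^H$. Put $D_\eps(s):=(s+2\eps)^H-(2\eps)^H$. Both $D_\eps$ and $D-D_\eps$ are correlators, and $D-D_\eps\le\min\{s^H,(2\eps)^H\}$. By Dudley's bound, the value of $\GS(1)$ for $D_\eps$ tends to that for $D$ as $\eps\downarrow0$.

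The ball may be replaced by its boundary. Indeed, by comparison with the layer in Lemma~\ref{lem:upper}, the uniform distribution on the sphere also has $p_N\to\FS(\beta,1)$, and the preceding proof applies with spherical caps. On the sphere, $\sqrt NX_N$ has the increments of the mixed $p$-spin model with $\xi(q)=\frac12(D_\eps(2)-D_\eps(2-2q))$. Its coefficients decay exponentially, and by rotational invariance its linear term acts as an external field.

Chen and Sen \cite[Proposition~2]{CS} show that, if $\xi'(1)<\xi''(1)$ and $(\xi'')^{-1/2}$ is concave, the ground state energy is
\[
q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''(q)}\,\dd q,\qquad\text{where }\xi'(q_0)=q_0\xi''(q_0).
\]
Here $\xi''(q)=2^{H-1}H(1-H)(1+\eps-q)^{H-2}$. The hypotheses hold for $\eps<1-H$, and $q_0=(1+\eps)/(2-H)$. Letting $\eps\downarrow0$ gives \eqref{eq:cH}.
\end{proof}

\section{Outlook}\label{sec:outlook}

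Our comparison with the ball is asymptotic, and the compactness arguments of Section~\ref{sec:casc} give no rate. We do not know whether the ball is an exact minimiser in each fixed dimension, as it is in Urysohn's inequality. We have also not determined the cases of equality for state spaces of diameter much larger than $\sqrt N$. The gap \eqref{eq:strict} depends on $d$, and it need not outweigh the volume lost in folding.

\appendix

\section{Concavity in the covariance}

\begin{theorem}\label{thm:conc}
Let $\pi$ be a probability vector with positive entries on a finite set $I$, and let $g$ be a centred Gaussian vector in $\R^I$ with covariance $C$. Then
\[
W(C):=\min_{h\in\R^I}\big\{\E\max_i(g_i+h_i)-\pi\cdot h\big\}
\]
is concave on the cone of positive semi-definite matrices.
\end{theorem}

The proof rests on a real-variable analogue of the $L^2$-estimate of Berndtsson and Sibony on positive currents \cite{BS}. The resulting inequality \eqref{eq:goal} is related to the stability of flat Gaussian partitions \cite{MX}. Below, integrals are taken against the standard Gaussian measure $\gamma(\dd z)$ on $\R^I$, and repeated indices are summed. We write $\delta_j:=z_j-\partial_j$ for the adjoint of $\partial_j$, so that $\partial_k\delta_l=\delta_l\partial_k+\I\{k=l\}$.

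\begin{lemma}\label{lem:hor}
Let $\phi$ be smooth, with Hessian $M$ bounded above and below by positive multiples of the identity. For every symmetric matrix $S$, there is $f\in H^1(\gamma)$ such that $w:=M^{-1}(\nabla f-S\nabla\phi)$ satisfies $\int w\cdot Mw\le\int\tr(S^2M)$.
\end{lemma}

\begin{proof}
Choose $f\in H^1(\gamma)$ to minimise $\int w\cdot Mw$. Then $w$ is smooth and orthogonal to all gradients. For a field $A$ of antisymmetric matrices, put $(\delta A)_j:=\delta_kA_{kj}$. Let $\mathcal LA$ be the alternating sum of $(\partial_lA_{ki})M_{ij}$ over the permutations of $(l,k,j)$.

\emph{A potential for $w$.} Let $y:=(1+\delta_k\partial_k)^{-1}w$. The Hermite expansion shows that $y$ is also orthogonal to gradients, that is, $\delta_jy_j=0$. Hence $A_{kj}:=\partial_ky_j-\partial_jy_k$ solves $\delta A=w$. Among all antisymmetric solutions in $L^2(\gamma)$, now let $A$ minimise $\int\tr(AMA^{\mathsf T})$.

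We may perturb $A_{kj}$ by $\delta_lB_{lkj}$, for any totally antisymmetric test tensor $B$. Since $\partial_lM_{ij}$ is totally symmetric, the Euler--Lagrange equation is $\mathcal LA=0$. The operator $(\delta,\mathcal L)$ has injective principal symbol. Indeed, suppose that $A\xi=0$ and $\xi\wedge(AM+MA)=0$ for some $\xi\ne0$. Then $AM+MA=\xi\wedge\xi'$ for some vector $\xi'$, and pairing with $A$ gives $\tr(AMA^{\mathsf T})=0$. By elliptic regularity, the minimiser $A$ is smooth.

\emph{A Bochner inequality.} Let $P$ be any smooth, compactly supported, antisymmetric field. Integrate by parts twice. The derivatives of $M$ cancel by antisymmetry, and we obtain
\begin{equation}\label{eq:boch}
\int\delta P\cdot M\delta P=\int P_{ki}M_{ij}\,\partial_k\delta_lP_{lj}=\int\tr(PMP^{\mathsf T})+\int M_{ij}\,\partial_lP_{ki}\,\partial_kP_{lj}.
\end{equation}
At a given point, rotate the coordinates so that $M=\mathrm{diag}(m_i)$. In the last integrand, the terms with $k=l$ are non-negative, and those with $i\in\{k,l\}$ vanish. Group the others by the set $\{i,k,l\}$, say $\{1,2,3\}$. With $e_1:=\partial_1P_{23}$, $e_2:=\partial_2P_{31}$ and $e_3:=\partial_3P_{12}$, this group equals $-2q(0)$, where
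\[
q(t):=m_3(e_1-t)(e_2-t)+m_1(e_2-t)(e_3-t)+m_2(e_3-t)(e_1-t).
\]
The coefficient of $t$ in $q$ is $-(\mathcal LP)_{123}$. Moreover, $q\le0$ at the median of $e_1,e_2,e_3$, so the discriminant of $q$ is non-negative:
\[
4(m_1+m_2+m_3)\,q(0)\le(\mathcal LP)_{123}^2 .
\]
Thus \eqref{eq:boch} gives $\int\tr(PMP^{\mathsf T})\le\int\delta P\cdot M\delta P+\mathrm{const}\int|\mathcal LP|^2$. Take $P=\chi A$, with cut-off functions $\chi\uparrow1$ such that $\|\nabla\chi\|_\infty\to0$. In the limit, $\int\tr(AMA^{\mathsf T})\le\int w\cdot Mw$.

\emph{Conclusion.} By orthogonality to gradients, integration by parts and the Cauchy--Schwarz inequality,
\[
\int w\cdot Mw=-\int\delta A\cdot S\nabla\phi=-\int\tr(ASM)\le\Big(\int\tr(AMA^{\mathsf T})\int\tr(S^2M)\Big)^{1/2}.
\]
Combining the last two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
The function $W$ is continuous. It therefore suffices to show that, at each positive definite $C$ and along each line, $W$ is touched from above by a smooth function with non-positive second derivative at the point of contact.

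Write the line as $C_s=C^{1/2}(1+2sS)C^{1/2}$, with $S$ symmetric. Let $h$ be optimal at $s=0$. Let $v_i$ be the rows of $C^{1/2}$, which form a basis, and put $\phi(z):=\max_i(v_i\cdot z+h_i)$. For every vector $z_0$ and small $s$,
\[
W(C_s)\le\int\phi\big((1+2sS)^{1/2}z+sz_0\big)-s\,\pi_iv_i\cdot z_0-\pi\cdot h,
\]
with equality at $s=0$. The right-hand side is smooth in $s$. The Hessian $M$ of $\phi$ is a positive semi-definite matrix of measures. By mollification, the second derivative of the right-hand side at zero equals $\int(Sz+z_0)\cdot M(Sz+z_0)-T$, where $T:=\int\nabla\phi\cdot S^2z=\int\tr(S^2M)$. So we need $z_0$ such that
\begin{equation}\label{eq:goal}
\int(Sz+z_0)\cdot M(Sz+z_0)\le T .
\end{equation}

Let $\phi_\eps$ be a mollification of $\phi$ plus $\eps|z|^2/2$. Let $f_\eps$ be given by Lemma~\ref{lem:hor}, and define $M_\eps$ and $T_\eps$ accordingly. For every test vector field $\zeta$,
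\begin{equation}\label{eq:dual}
\Big(\int(\nabla f_\eps-S\nabla\phi_\eps)\cdot\zeta\Big)^2\le T_\eps\int\zeta\cdot M_\eps\zeta .
\end{equation}
Hence the gradients $\nabla f_\eps$ are bounded in $L^1_{\rm loc}$. After subtracting constants, a subsequence of $f_\eps$ converges in $L^1_{\rm loc}$ to some $f$. Then \eqref{eq:dual} holds for $f,\phi,M,T$ in the sense of distributions.

On the open convex cell where the index $i$ is the unique maximiser, we have $M=0$. There $\nabla f=Sv_i$, so $f=v_i\cdot Sz+b_i$ for a constant $b_i$. Choose $z_0$ with $v_i\cdot z_0=b_i$ for all $i$. Then $f=\nabla\phi\cdot(Sz+z_0)$ almost everywhere, and therefore $\nabla f-S\nabla\phi=M(Sz+z_0)$. Taking $\zeta=\chi\,(Sz+z_0)$ with cut-off functions $0\le\chi\uparrow1$ gives \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos and V.~D.~Milman. \emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.
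\bibitem{AC} A.~Auffinger and W.-K.~Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.
\bibitem{BAK} G.~Ben~Arous and P.~Kivimae. The free energy of the elastic manifold. Preprint, 2024.
\bibitem{BS} B.~Berndtsson and N.~Sibony. The $\bar\partial$-equation on a positive current. \emph{Invent. Math.} 147, 2002.
\bibitem{BK} A.~Bovier and A.~Klimovsky. The Aizenman--Sims--Starr and Guerra's schemes for the SK model with multidimensional spins. \emph{Electron. J. Probab.} 14, 2009.
\bibitem{CHI} H.-B.~Chen, F.-H.~Ho and V.~Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.
\bibitem{Chen} W.-K.~Chen. The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.} 18, 2013.
\bibitem{CS} W.-K.~Chen and A.~Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350, 2017.
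\bibitem{El} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{Fe} X.~Fernique. \'Evaluations de processus gaussiens compos\'es. In \emph{Probability in Banach Spaces}, Lecture Notes in Math. 526, 1976.
\bibitem{FB} Y.~V.~Fyodorov and J.-P.~Bouchaud. Statistical mechanics of a single particle in a multiscale random potential: Parisi landscapes in finite-dimensional Euclidean spaces. \emph{J. Phys. A} 41, 2008.
\bibitem{FS} Y.~V.~Fyodorov and H.-J.~Sommers. Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. \emph{Nuclear Phys. B} 764, 2007.
\bibitem{Gu} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.
\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
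\bibitem{Kl} A.~Klimovsky. High-dimensional Gaussian fields with isotropic increments seen through spin glasses. arXiv:1108.5300, 2011.
\bibitem{MX} E.~Milman and B.~Xu. Standard bubbles (and other M\"obius-flat partitions) on model spaces are stable. arXiv:2504.11185, 2025.
\bibitem{Mo} J.-C.~Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} 2, 2021.
\bibitem{Mo2} J.-C.~Mourrat. Un-inverting the Parisi formula. Preprint, 2023.
\bibitem{Pgg} D.~Panchenko. The Ghirlanda--Guerra identities for mixed $p$-spin model. \emph{C. R. Math. Acad. Sci. Paris} 348, 2010.
\bibitem{Pultra} D.~Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.} 177, 2013.
\bibitem{Pbook} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{Psync} D.~Panchenko. The free energy in a multi-species Sherrington--Kirkpatrick model. \emph{Ann. Probab.} 43, 2015.
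\bibitem{Pvec} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46, 2018.
\bibitem{St} A.~J.~Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2, 1959.
\bibitem{Tal} M.~Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134, 2006.
\end{thebibliography}

\end{document}
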